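# Tightrope LMO: Negative Curvature Sets the Time Complexity of Asynchronous LMO Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Ringmaster LMO (Sadiev et al., 2026) extends asynchronous optimization to methods based on a linear minimization oracle (LMO), such as Muon. Under $(L_0,L_1)$-smoothness, both leading terms of its time complexity are proportional to $L_0$. We show that most of this cost is due to negative curvature alone. We introduce Tightrope LMO, which works in every norm and replaces $L_0$ in the leading statistical term by a constant $\ell\in[0,L_0]$. For twice continuously differentiable objectives, $\ell$ only has to bound the negative curvature at points with a small gradient. The sequential term does not increase, and it is accelerated when $\ell$ is small enough. The value $\ell=L_0$ is always admissible, so the result contains the earlier bound. We also prove a lower bound for all randomized asynchronous algorithms in the spectral geometry of Muon. For $L_1=0$ and small target accuracy, it matches the statistical term up to a constant and the sequential term up to a logarithm of the number of rows.

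## 1 Introduction

LMO-based optimizers choose their direction by minimizing a linear function over a norm ball (Pethick et al., 2025). The spectral norm gives Muon (Jordan et al., 2024). Sadiev et al. (2026, Theorems 4.1 and 4.3) analyzed such a method on workers of unequal speed. For $L_0$-smooth objectives, the leading terms of their time bound are

$$
\min_{m\in[n]}H_m\left(\frac{L_0\Delta_0}{\varepsilon^2}+\frac{L_0\Delta_0\rho^2\sigma^2}{m\varepsilon^4}\right).
$$

Here $H_m$ is the harmonic mean of the $m$ smallest computation times, and $\rho$ is a norm-equivalence constant. We call the two summands the *sequential* and the *statistical* term.

The constant $L_0$ treats positive and negative curvature alike. In Euclidean geometry, they are known to have different costs, and proximal methods gain when the negative curvature is small. Transferring those methods to another norm loses polynomial factors in the dimension, which can make them slower than the LMO method itself. We therefore ask:

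> *Can an asynchronous LMO-based method gain from small negative curvature in every norm, and how large can the gain be?*

We give such a method and show that its gain is essentially the best possible in spectral geometry.

**Table 1.** Leading terms for the spectral norm on wide matrices with $r$ rows, with $L_1=0$ and negative curvature at most $\ell$. The second row applies the Euclidean results of Section 1.2 at Frobenius accuracy $\varepsilon/\sqrt r$ and omits logarithms.

| Method | Sequential steps, in units of $\Delta_0/\varepsilon^2$ | Gradients, in units of $\Delta_0\sigma^2/\varepsilon^4$ |
|---|---|---|
| Ringmaster LMO | $L_0$ | $rL_0$ |
| Euclidean proximal methods | $r\sqrt{L_0\ell}$ | $r^2\ell$ |
| Tightrope LMO **[new]** | $\min\{L_0,\sqrt{rL_0\ell}\}$ | $r\ell$ |
| Lower bound **[new]** | $\min\{L_0,\sqrt{rL_0\ell}\}/\log(er)$ | $r\ell$ |

### 1.1 Contributions

- **A smaller statistical term in every norm.** Under $(L_0,L_1)$-smoothness, the coefficient of $\varepsilon^{-4}$ drops from $L_0\Delta_0\rho^2\sigma^2$ to $\ell\Delta_0\rho^2\sigma^2$, with no logarithmic factor (Theorem 4.1).
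- **Only nearly stationary points matter.** Negative curvature at points with a large gradient affects only lower-order terms of the gradient count (Corollary 4.2).
- **Time complexity.** The resulting time bound is never worse, up to a constant, than that of Ringmaster LMO. Both of its terms can be smaller by arbitrarily large factors (Theorem 4.3).
- **A non-Euclidean lower bound.** Theorem 4.4 bounds both terms jointly, for all worker speeds and all randomized algorithms. For $\ell=L_0$ it is tight up to constants. This settles, for the spectral norm and $L_1=0$, the lower-bound question raised by Sadiev et al. (2026).

### 1.2 Related work

**Asynchronous and LMO-based methods.** Optimal Euclidean time bounds are due to Tyurin and Richtárik (2023), Maranjyan et al. (2025) and, for heavy-tailed noise, Wu and Luo (2026). Sadiev et al. (2026) treat general norms. So do Sokolov et al. (2026), who assume light tails in the dual norm. The statistical terms in these nonconvex bounds all contain the full smoothness constant. We collect batches as in the Rennala method of Tyurin and Richtárik.

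**Small negative curvature.** For the Euclidean norm and $L_1=0$, Carmon et al. (2018) obtain $\widetilde{\mathcal O}(\sqrt{L_0\ell}\Delta_0/\varepsilon^2)$ deterministic steps. Stochastic bounds with leading term $\widetilde{\mathcal O}(\ell\Delta_0\sigma^2/\varepsilon^4)$ appear in Allen-Zhu (2018) and, with large batches and assumptions on the sample losses, in Wang and Srebro (2019). These are the closest predecessors of our upper bound.

We use ball constraints in place of their quadratic penalties, as in the ball-proximal method of Gruntkowska et al. (2025). Our inner solver is accelerated dual averaging (Xiao, 2010), with its subproblems solved by LMO calls as in Lan and Zhou (2016). Our final phase is an analogue of recursive regularization (Allen-Zhu, 2018; Foster et al., 2019).

**Lower bounds.** Liang and Luo (2026) determine the Euclidean oracle complexity as a function of $L_0$ and $L_1$. Zhang and Lin (2026) prove oracle lower bounds in spectral geometry. Neither bound separates the two signs of curvature or involves worker speeds. Zhou and Gu (2019) separate the two signs for Euclidean finite sums and linear-span algorithms.

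Our construction uses the smoothed maximum of Guzmán and Nemirovski (2015), the gates and soft projection of Carmon et al. (2020), and the Bernoulli masking of Arjevani et al. (2023). The timing argument follows Tyurin and Richtárik (2023). The new step joins many convex stages while keeping both curvature constants independent of their number.

## 2 Preliminaries and setup

### 2.1 Optimization model and LMO geometry

We minimize $f(x)=\mathbb E_{\xi\sim\mathcal D}[f(x;\xi)]$ over $\mathbb R^d$. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$ and closed balls $\mathcal B(c,R)$. The oracle $\operatorname{lmo}(g)$ returns a minimizer of $\langle g,\cdot\rangle$ over $\mathcal B(0,1)$. A random point $\hat x$ is $\varepsilon$-stationary if $\mathbb E\|\nabla f(\hat x)\|_*\le\varepsilon$. Put

$$
\rho=\sup_{g\ne0}\frac{\|g\|_*}{\|g\|_2},\qquad \chi=\rho\,\sup_{u\neq0}\frac{\|u\|}{\|u\|_2}.
$$

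By duality, $\|u\|_2\le\rho\|u\|\le\chi\|u\|_2$, so $\chi\ge1$. For the spectral norm on $r\times d'$ matrices with $r\le d'$, we have $\rho=\chi=\sqrt r$. We write

$$
D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .
$$

### 2.2 Function and oracle assumptions

The first three assumptions are those of Sadiev et al. (2026).

**Assumption 2.1 (Initial gap).** $f(x_0)-\inf f\le\Delta_0$, where $\Delta_0>0$.

**Assumption 2.2 (Noise).** For every $x$, $\mathbb E\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|_2^2\le\sigma^2$.

**Assumption 2.3 ($(L_0,L_1)$-smoothness).** For all $x,y$,

$$
\|\nabla f(x)-\nabla f(y)\|_*\le\sup_{z\in[x,y]}\big(L_0+L_1\|\nabla f(z)\|_*\big)\|x-y\|.
$$

**Assumption 2.4 (Negative curvature).** The number $\ell\in[0,L_0]$ satisfies, for all $x,y$,

$$
\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge-\sup_{z\in[x,y]}\big(\ell+L_1\|\nabla f(z)\|_*\big)\|x-y\|^2.
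$$

Assumption 2.4 excludes no function, because Assumption 2.3 implies it with $\ell=L_0$.

For a target accuracy $\varepsilon>0$, define

$$
L=L_0+L_1\varepsilon+\frac{\varepsilon^2}{\Delta_0},\qquad
\lambda=\max\left\{\ell,\ (L_1^2\varepsilon^2L)^{1/3},\ \frac{\varepsilon^2}{\Delta_0}\right\},
$$

$$
N=\frac{L\Delta_0}{\varepsilon^2},\qquad M=\frac{\lambda\Delta_0}{\varepsilon^2},\qquad \kappa=\frac L\lambda,\qquad S=\frac{\rho^2\sigma^2}{\varepsilon^2}.
$$

Since $\lambda\le L$, we have $1\le M\le N$ and $\kappa=N/M\ge1$.

### 2.3 Distributed computation model

**Assumption 2.5 (Fixed computation model).** All $n$ workers sample independently from $\mathcal D$. Worker $i$ needs $\tau_i$ seconds per stochastic gradient, where $0<\tau_1\le\dots\le\tau_n$. Communication and server computations take no time.

We write $H_m=\big(\frac1m\sum_{i\le m}1/\tau_i\big)^{-1}$.

## 3 Tightrope LMO method

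A standard LMO method spends about $S$ gradients to travel a distance $\varepsilon/L$. Our method spends about $S$ gradients to minimize $f$ approximately over a ball of radius about $\varepsilon/\lambda$. At that scale, $f$ is close enough to convex.

The routine $\operatorname{Collect}(y,B)$ sends $y$ to each worker whenever that worker becomes free. It returns the mean of the first $B$ gradients computed for this call and discards answers to earlier calls. Ties are broken by worker index. It does not need to know the $\tau_i$.

> **Algorithm 1: $\operatorname{BallStep}(c,R,\alpha)$**
>
> 1. Set $x^0=z^0=c$ and
> $$Q=\frac{LR}{\alpha},\quad K=\big\lceil\min\{Q,\chi\sqrt Q\}\big\rceil,\quad B=\max\Big\{1,\Big\lceil\frac{\rho^2\sigma^2}{\alpha^2K}\Big\rceil\Big\},\quad \beta=\frac{6\alpha K^2}{\rho^2R}.$$
> 2. For $t=1,\dots,K$, with $\gamma_t=3/(t+2)$ and $a_t=t(t+1)/2$:
>    - Set $y^t=(1-\gamma_t)x^{t-1}+\gamma_tz^{t-1}$ and $g^t=\operatorname{Collect}(y^t,B)$.
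>    - Let $\psi_t(z)=\big\langle\sum_{i\le t}a_ig^i,\,z-c\big\rangle+\frac{(t+1)\beta}2\|z-c\|_2^2$.
>    - Find $z^t\in\mathcal B(c,R)$ with $\max_{z\in\mathcal B(c,R)}\langle\nabla\psi_t(z^t),z^t-z\rangle\le\beta\rho^2R^2$.
>    - Set $x^t=(1-\gamma_t)x^{t-1}+\gamma_tz^t$.
> 3. Return $x^K$.

> **Algorithm 2: Tightrope LMO**
>
> 1. Set $c=x_0$, $R_0=\varepsilon/(400\lambda)$ and $J=\lceil\log_2\kappa\rceil$.
> 2. *Descent phase.* Draw $I$ uniformly from $\{0,\dots,\lceil400M\rceil-1\}$. Repeat $I$ times: $c\gets\operatorname{BallStep}(c,R_0,\varepsilon)$.
> 3. *Shrinking phase.* For $j=0,\dots,J-1$, set $c\gets\operatorname{BallStep}(c,2^{-j}R_0,\alpha_j)$, where $\alpha_j=\varepsilon\max\{2^{-j/2},1/J\}$.
> 4. Return $\hat x=c$.

**Computing $z^t$.** Only the LMO is needed. For a convex function with $\Lambda$-Lipschitz gradient on a compact convex set of Euclidean diameter $D$, the Frank–Wolfe method finds a point with duality gap $\mathcal O(\Lambda D^2/i)$ within $i$ LMO calls (Jaggi, 2013, Theorem 2). Here $\Lambda=(t+1)\beta$ and $D\le2\rho R$, so $\mathcal O(t)$ calls suffice. They use no new gradients.

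**Special cases.** The exact minimizer of $\psi_t$ is also a valid choice. For the spectral norm, it is obtained by clipping the singular values of the rescaled momentum $\sum_{i\le t}a_ig^i$. For the max norm, one clips the entries.

## 4 Theoretical analysis

Unless stated otherwise, $\mathcal O(\cdot)$ hides only universal constants.

### 4.1 Upper bound

**Theorem 4.1 (Iteration and gradient complexity; proof in Appendix B).** *Let Assumptions 2.1–2.5 hold for an arbitrary norm. Algorithm 2, run with $10^{-5}\varepsilon$ in place of $\varepsilon$, returns an $\varepsilon$-stationary point. Its number of updates $K_\varepsilon$ and its number of accepted gradients $G_\varepsilon$ satisfy*

$$
K_\varepsilon=\mathcal O\big(\min\{N,\chi\sqrt{MN}\}\big),\qquad
G_\varepsilon\le K_\varepsilon+\mathcal O\big((M+\log^3\kappa)\,S\big).
$$

**Discussion.** The main part of the gradient count is

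$$
MS=\mathcal O\left(\Big(\frac{\ell\Delta_0}{\varepsilon^2}+\frac{(L_0L_1^2)^{1/3}\Delta_0}{\varepsilon^{4/3}}+\frac{L_1\Delta_0}{\varepsilon}+1\Big)\frac{\rho^2\sigma^2}{\varepsilon^2}\right).
$$

The constant $L_0$ no longer appears in the $\varepsilon^{-4}$ term. If $L_1=0$, it enters the noise-dependent part only through the additive term $S\log^3\kappa$. If $\ell=L_0$ and the norm is Euclidean, we recover the count $\mathcal O(N(1+S))$, which Liang and Luo (2026) proved optimal.

**Corollary 4.2 (Curvature at nearly stationary points).** *Let $f$ be twice continuously differentiable, and let Assumptions 2.1–2.3 and 2.5 hold. Suppose there are $g>0$ and $\ell\in[0,L_0]$ such that $\langle u,\nabla^2f(x)u\rangle\ge-\ell\|u\|^2$ for all $u$ whenever $\|\nabla f(x)\|_*\le g$. Then, as $\varepsilon\to0$, an $\varepsilon$-stationary point can be found with*

$$
\mathcal O\big(\ell\Delta_0\rho^2\sigma^2\varepsilon^{-4}\big)+\mathcal O\big(\varepsilon^{-10/3}\big)
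$$

*accepted gradients. Only the second hidden constant depends on the problem.*

*Proof.* Put $L_1'=L_1+L_0/g$. Where $\|\nabla f\|_*>g$, we have $L_0+L_1\|\nabla f\|_*\le L_1'\|\nabla f\|_*$. Hence $\langle u,\nabla^2f\,u\rangle\ge-(\ell+L_1'\|\nabla f\|_*)\|u\|^2$ everywhere. Integrating along segments gives Assumption 2.4 with $L_1'$. Apply Theorem 4.1 with $L_1'$ in place of $L_1$. ∎

**Time complexity.** We now convert the two counts into seconds.

**Theorem 4.3 (Total time complexity).** *In the setting of Theorem 4.1, the method stops within time*

$$
T_\varepsilon=\mathcal O\left(\min_{m\in[n]}H_m\left(\min\{N,\chi\sqrt{MN}\}+\frac{(M+\log^3\kappa)\,\rho^2\sigma^2}{m\varepsilon^2}\right)\right).
$$

*Proof.* If a call to Collect runs for $s$ seconds, worker $i$ delivers at least $s/\tau_i-2$ gradients for it. The $m$ fastest workers therefore deliver at least $sm/H_m-2m$. So the call ends within $H_m(2+B/m)$ seconds. Summing over the calls gives $T_\varepsilon\le H_m(2K_\varepsilon+G_\varepsilon/m)$ for every $m$. ∎

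**Discussion.** We may assume $L_0\Delta_0/\varepsilon^2+L_1\Delta_0/\varepsilon\ge1/4$, since otherwise $x_0$ is already $\varepsilon$-stationary (Sadiev et al., 2026, Lemma A.2). The bound for Ringmaster LMO is then of order

$$
\min_{m\in[n]}H_m\left(N+\Big(N+\frac{L_1^2\Delta_0}{L_0}\Big)\frac Sm\right).
$$

Since $M+\log^3\kappa=\mathcal O(N)$, Theorem 4.3 always implies a bound of this order. When $M\ge\log^3\kappa$, it divides the statistical term by at least $\kappa$ and the sequential term by $\max\{1,\sqrt\kappa/\chi\}$, up to constants.

### 4.2 Lower bound

An *algorithm* is now any randomized rule that starts or interrupts computations, using the answers received so far. It may query arbitrary points, know all parameters and speeds, and observe $f(x;\xi)$ together with $\nabla f(x;\xi)$.

**Theorem 4.4 (Lower bound in spectral geometry; proof in Appendix C).** *There is a universal $c>0$ with the following property. Fix $r\ge1$, worker times $\tau_1,\dots,\tau_n$, and parameters $0<\ell\le L_0$, $L_1=0$, $\sigma\ge0$ and $0<\varepsilon\le\sqrt{L_0\Delta_0}$. Consider the spectral norm on $r\times d'$ matrices, with $d'$ sufficiently large. For every algorithm that returns $\hat x$ within time*

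$$
c\min_{m\in[n]}H_m\left(\frac{\min\{N,\sqrt{rMN}\}}{\log(er)}+\frac{M\,r\sigma^2}{m\varepsilon^2}\right),
$$

*some problem satisfying Assumptions 2.1–2.5 has $\mathbb E\|\nabla f(\hat x)\|_*>c\varepsilon$.*

**Discussion.** Rescaling $\varepsilon$ by a constant changes $M$, $N$ and $S$ by constant factors. For fixed $\ell>0$, the condition $M\ge\log^3\kappa$ holds for all small $\varepsilon$. Theorems 4.3 and 4.4 then agree up to the factor $\log(er)$ in the sequential term.

In the Euclidean case $r=1$, they agree up to constants. The proof also gives a sequential term of order at least $M$. Hence they agree up to constants for every $r$ when $\ell=L_0$. In particular, the leading terms of the Ringmaster LMO bound cannot be reduced for the spectral norm without a finer parameter such as $\ell$.

## 5 Conclusion

In every norm, the leading statistical cost of asynchronous LMO-based optimization is controlled by negative curvature. In spectral geometry with $L_1=0$, our bounds determine the time complexity up to logarithmic factors.

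Several questions remain. We do not know whether the $\varepsilon^{-10/3}$ term is necessary when $L_1>0$, or whether the logarithmic gaps can be closed. The lower bound covers only the spectral and Euclidean norms in high dimension. Finally, the method needs the problem parameters and may use several LMO calls per update.

## A Auxiliary lemmas

Write $G(x)=\|\nabla f(x)\|_*$. Assumption 2.3 implies

$$
\|\nabla f(y)-\nabla f(x)\|_*\le(L_0+L_1G(x))\,e^{L_1\|y-x\|}\|y-x\|
$$

(Chen et al., 2023; for general norms, Sadiev et al., 2026, Lemma A.2). Thus, when $2L_1\|y-x\|\le1$,

$$
\|\nabla f(y)-\nabla f(x)\|_*\le2(L_0+L_1G(x))\|y-x\|,\qquad
D_f(y,x)\le(L_0+L_1G(x))\|y-x\|^2. \tag{1}
$$

The second inequality follows by integrating the first. We next bound $D_f$ from below, with $L_0$ appearing only at fourth order.

**Lemma A.1.** *If $\delta=\|y-x\|$ satisfies $5L_1\delta\le1$, then*

$$
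D_f(y,x)\ge-\big(\ell+L_1G(x)+\tfrac54L_0L_1^2\delta^2\big)\delta^2 .
$$

*Proof.* By integration along the segment, it suffices to prove, for all such pairs,

$$
\langle\nabla f(y)-\nabla f(x),y-x\rangle\ge-\big(2\ell+2L_1G(x)+5L_0L_1^2\delta^2\big)\delta^2. \tag{2}
$$

This is immediate if $L_1=0$ or the left side is nonnegative, so assume otherwise.

The gradient is locally Lipschitz. By the theorems of Rademacher and Fubini, for almost every pair $(x,y)$ a symmetric Hessian $H$ exists at almost every point of $[x,y]$. By continuity, it is enough to treat such pairs.

Let $u=(y-x)/\delta$, $\bar G=\max_{[x,y]}G$, $\bar\ell=\ell+L_1\bar G$ and $\theta=5L_1\delta\le1$. At a point of the segment where $H$ exists, put $v=\operatorname{lmo}(Hu)$. Assumption 2.4 gives $\langle u+\theta v,H(u+\theta v)\rangle\ge-4\bar\ell$. Assumption 2.3 gives $\langle v,Hv\rangle\le L_0+L_1\bar G$. Therefore

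$$
2\theta\|Hu\|_*\le\langle u,Hu\rangle+5\bar\ell+\theta^2L_0 .
$$

Integrate over the segment. The integral of $\langle u,Hu\rangle$ is negative by assumption, so

$$
L_1\bar G\le L_1G(x)+\frac{L_1\delta}{2\theta}\big(5\bar\ell+\theta^2L_0\big)=L_1G(x)+\frac{\bar\ell}2+\frac52L_0L_1^2\delta^2 .
$$

Hence $\bar\ell\le2\ell+2L_1G(x)+5L_0L_1^2\delta^2$, and Assumption 2.4 gives (2). ∎

For the rest of this appendix, fix a center $c$ and a radius $R=\vartheta\varepsilon/\lambda$ with $0<\vartheta\le1/400$. Since $\lambda^3\ge L_1^2\varepsilon^2L$,

$$
L_1R\le\vartheta/\sqrt\kappa. \tag{3}
$$

Let $x^\star$ minimize $f$ over $\mathcal B(c,R)$, and define

$$
e(x)=f(x)-f(x^\star),\qquad h=e(c),\qquad s(c,R)=h/R,\qquad \omega(x)=(2\lambda+L_1G(x))R^2 .
$$

The *slope* $s(c,R)$ measures stationarity at scale $R$. By (3), $5L_0L_1^2R^2\le\lambda$. So (1) and Lemma A.1 give, whenever $\|y-x\|\le2R$,

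$$
-\omega(x)\frac{\|y-x\|^2}{R^2}\le D_f(y,x)\le L_0\|y-x\|^2+\omega(x)\frac{\|y-x\|^2}{R^2}. \tag{4}
$$

**Lemma A.2 (Distance from convexity).** *For $x\in\mathcal B(c,R)$, we have $\omega(x)\le2\vartheta(e(x)+h)+3\lambda R^2$.*

*Proof.* Let $\theta=\kappa^{-1/2}$ and $x'=x+\theta\big(c+R\operatorname{lmo}(\nabla f(x))-x\big)$. Then $x'\in\mathcal B(c,R)$ and $\|x'-x\|\le2\theta R$. By (1),

$$
0\le e(x')\le e(x)+\theta\langle\nabla f(x),c-x\rangle-\theta RG(x)+4\theta^2R^2(L_0+L_1G(x)).
$$

By (4), $\langle\nabla f(x),c-x\rangle\le h+\omega(x)$. The last term is at most $4\omega(x)$, because $\theta^2L_0\le\lambda$. Hence $\theta RG(x)\le e(x)+h+5\omega(x)$. Using (3),

$$
\omega(x)\le2\lambda R^2+\vartheta\big(e(x)+h+5\omega(x)\big).
$$

Rearranging proves the claim. ∎

**Lemma A.3 (Halving the radius).** *For $x\in\mathcal B(c,R)$,*

$$
s(x,R/2)\le(1+3\vartheta)\,s(c,R)+2e(x)/R+5\lambda R .
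$$

*Proof.* Let $y$ minimize $f$ over $\mathcal B(x,R/2)$, and put $p=\frac13c+\frac23y$. Then $\|p-c\|\le R$ and $\|p-y\|\le R/2$. Apply the lower bound in (4) to $D_f(c,p)$ and $D_f(y,p)$, and average with weights $\frac13$ and $\frac23$. The linear terms cancel. Lemma A.2 and $e(p)\ge0$ give

$$
\tfrac13h+\tfrac23e(y)\ge e(p)-\tfrac12\omega(p)\ge-\vartheta h-\tfrac32\lambda R^2 .
$$

Substitute this into $s(x,R/2)=2(e(x)-e(y))/R$. ∎

**Lemma A.4 (One ball step).** *If $\alpha\ge\lambda R$, the output of $\operatorname{BallStep}(c,R,\alpha)$ satisfies*

$$
\mathbb E\,e(x^K)\le200\vartheta h+500\alpha R .
$$

*Proof.* All iterates lie in $\mathcal B(c,R)$. Put

$$
e_t=e(x^t),\qquad d^t=z^t-z^{t-1},\qquad n_t=(t+1)(t+2),\qquad A_t=\sum_{i\le t}a_i=\frac{tn_t}6 .
$$

Then $\gamma_t=a_t/A_t$ and $a_t\gamma_t\le3t/2$. Fix $1\le k\le K$.

**One iteration.** We have $x^t-y^t=\gamma_td^t$ and $\|x^{t-1}-y^t\|\le2\gamma_tR$. Apply (4) with base point $y^t$, using the upper bound at $x^t$ and the lower bound at $x^{t-1}$ and at $x^\star$. This gives

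$$
A_te_t\le A_{t-1}e_{t-1}+a_t\langle\nabla f(y^t),z^t-x^\star\rangle+\tfrac32tL_0\|d^t\|^2+12a_t\,\omega(y^t). \tag{5}
$$

**The linear terms.** Let $W=\beta\rho^2R^2=6K^2\alpha R$. The condition on $z^t$ implies, for $z\in\mathcal B(c,R)$,

$$
\psi_t(z)\ge\psi_t(z^t)-W+\tfrac{(t+1)\beta}2\|z-z^t\|_2^2 .
$$

This also holds for $t=0$, where $\psi_0(z^0)=0$. Consequently,

$$
\psi_t(z^t)\ge\psi_{t-1}(z^{t-1})-W+\tfrac{t\beta}2\|d^t\|_2^2+a_t\langle g^t,z^t-c\rangle .
$$

Sum over $t\le k$, and use $\psi_k(z^k)\le\psi_k(x^\star)+W$ and $\|x^\star-c\|_2\le\rho R$. We obtain

$$
\sum_{t\le k}\Big(a_t\langle g^t,z^t-x^\star\rangle+\tfrac{t\beta}2\|d^t\|_2^2\Big)\le3kW. \tag{6}
$$

**Noise and smoothness.** Arrival times do not depend on the samples. So, given the past, $\zeta^t=g^t-\nabla f(y^t)$ has mean zero and $\mathbb E\|\zeta^t\|_2^2\le\sigma^2/B$. In particular $\mathbb E\langle\zeta^t,z^{t-1}-x^\star\rangle=0$. Also,

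$$
-a_t\langle\zeta^t,d^t\rangle\le\tfrac{t\beta}4\|d^t\|_2^2+\tfrac{t^3}\beta\|\zeta^t\|_2^2 .
$$

Summing (5) and using (6),

$$
A_k\mathbb Ee_k\le3kW+\frac{kK^3\sigma^2}{\beta B}+\sum_{t\le k}t\,\mathbb E\Big[\tfrac32L_0\|d^t\|^2-\tfrac\beta4\|d^t\|_2^2\Big]+12\sum_{t\le k}a_t\mathbb E\,\omega(y^t). \tag{7}
$$

By the choice of $B$, the second term is at most $kK^2\alpha R$. If $K\ge\chi\sqrt Q$, each bracket is nonpositive, because $\|d^t\|_2\ge\rho\|d^t\|/\chi$. Otherwise $K\ge Q$, and each bracket is at most $6L_0R^2\le6K\alpha R$. In both cases the first three terms of (7) total at most $25kK^2\alpha R$.

**Nonconvexity.** By (1), $\omega(y^t)\le2\omega(x^{t-1})+4L_0L_1R^3\gamma_t$. Since $K\ge\sqrt Q$ and $\alpha\ge\lambda R$, inequality (3) gives

$$
L_0L_1R^2\le\vartheta\sqrt{LR\cdot\lambda R}\le\vartheta\alpha K .
$$

So the terms $4L_0L_1R^3\gamma_t$ contribute at most $72\vartheta kK^2\alpha R\le kK^2\alpha R$ to (7).

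Let $P=\max_{1\le t\le K}n_t\mathbb Ee_t$, which is finite. Then $a_t\mathbb Ee_{t-1}\le P/2$ for $t\ge2$, and $a_1e_0=h$. By Lemma A.2,

$$
24\sum_{t\le k}a_t\mathbb E\,\omega(x^{t-1})\le48\vartheta\big(kP/2+2hA_k\big)+72\alpha RA_k .
$$

**Combining the terms.** Multiplying (7) by $6/k$ yields

$$
n_k\mathbb Ee_k\le156K^2\alpha R+144\vartheta P+n_k(96\vartheta h+72\alpha R).
$$

Maximize over $k$ and use $144\vartheta\le1/2$. This gives $P\le n_K(192\vartheta h+456\alpha R)$, and $\mathbb Ee_K\le P/n_K$. ∎

## B Proof of Theorem 4.1

We show that Algorithm 2, run with parameter $\varepsilon$, achieves $\mathbb E\,G(\hat x)\le10^5\varepsilon$ within the stated counts. Replacing $\varepsilon$ by $10^{-5}\varepsilon$ changes those counts only by constant factors.

Every call satisfies $\alpha\ge\lambda R$, so Lemma A.4 applies conditionally on its center. All iterates lie in a fixed bounded set, so the expectations below are finite.

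**Descent phase.** Let $\bar M=\lceil400M\rceil$, and let $c_0,\dots,c_{\bar M}$ be the centers obtained by running this phase for $\bar M$ steps. Lemma A.4 with $\vartheta=1/400$ gives

$$
\mathbb Ef(c_{i+1})\le\mathbb Ef(c_i)-\tfrac12R_0\,\mathbb Es(c_i,R_0)+500\varepsilon R_0 .
$$

Sum over $i<\bar M$ and use $\bar MR_0\ge\Delta_0/\varepsilon$. This yields $\mathbb Es(c_I,R_0)\le1002\varepsilon$.

**Shrinking phase.** Let $s_j$ be the expected slope, at radius $2^{-j}R_0$, of the center after $j$ calls of this phase. Put $\vartheta_j=2^{-j}/400$. Lemmas A.3 and A.4 give

$$
s_{j+1}\le(1+403\vartheta_j)s_j+1005\alpha_j .
$$

We have $\prod_j(1+403\vartheta_j)<8$ and $\sum_j\alpha_j\le4.5\varepsilon$. Hence $s_J\le45000\varepsilon$.

The final radius $R=2^{-J}R_0$ is at most $\varepsilon/(400L)$. Applying (1) to the step $R\operatorname{lmo}(\nabla f(\hat x))$ gives $s(\hat x,R)\ge G(\hat x)/2-L_0R$. Therefore $\mathbb E\,G(\hat x)\le2s_J+\varepsilon\le10^5\varepsilon$.

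**Counting.** Put $\bar K=\min\{\kappa,\chi\sqrt\kappa\}\ge\sqrt\kappa$. The descent phase makes $\mathcal O(M)$ calls, each with $Q\le\kappa$ and thus at most $2\bar K$ updates. Call $j$ of the shrinking phase has $Q\le2^{-j/2}\kappa$ and thus at most $1+2^{-j/4}\bar K$ updates. Since $J=\mathcal O(\sqrt\kappa)$,

$$
K_\varepsilon=\mathcal O(M\bar K)=\mathcal O\big(\min\{N,\chi\sqrt{MN}\}\big).
$$

A call accepts $KB\le K+\rho^2\sigma^2/\alpha^2$ gradients. The last term equals $S$ in the descent phase and is at most $J^2S$ in the shrinking phase. So $G_\varepsilon\le K_\varepsilon+\mathcal O((M+J^3)S)$, and $J^3=\mathcal O(1+\log^3\kappa)$. ∎

## C Proof of Theorem 4.4

Apart from the notation of Section 2, symbols in this appendix are local to it. The letter $C$ denotes universal constants. Set

$$
P=\lfloor M\rfloor,\quad k=\max\Big\{1,\Big\lfloor\frac{\min\{\kappa,\sqrt{r\kappa}\}}{\log(er)}\Big\rfloor\Big\},\quad T=Pk,
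$$

$$
r'=\min\{r,k\},\quad b=\lceil k/r'\rceil,\quad q=2+\log r',\quad p=(1+S/k)^{-1}.
$$

If $k=1$, then $qkb=2$. Otherwise $q\le2\log(er)$ and $kb\le k+k^2/r\le2\kappa/\log(er)$. In both cases,

$$
qkb\le4\kappa. \tag{8}
$$

### C.1 A chain of convex stages

Write each $t\in[T]$ as $t=(s-1)k+i$, with *stage* $s\in[P]$ and *position* $i\in[k]$. Assign $t$ to the *row* $a(t)\in[r']$ with $a(t)\equiv i\pmod{r'}$. Each stage then has at most $b$ indices in each row. Put $c_t=1$ if $i=k$, and $c_t=\sqrt b$ otherwise.

For $v\in\mathbb R^T$, let $\|v\|_{(q)}$ be the $\ell_q$ norm of the vector of Euclidean norms of its rows. Then $\|v\|_{(\infty)}\le\|v\|_{(q)}\le e\|v\|_{(\infty)}$. Define

$$
|z|=\|(z_t/c_t)_t\|_{(\infty)} .
$$

The indices $sk$ share one row, so $\sum_sz_{sk}^2\le|z|^2$.

With $q'=q/(q-1)$ and $\mu=1/(4k)$, let

$$
\Phi(v)=\max_{\pi\ge0,\ \|\pi\|_1\le1}\Big\{\langle\pi,v\rangle-\frac\mu2\|\pi\|_{(q')}^2\Big\},\qquad
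\Psi(w)=\max_{\varpi\ge0,\ \|\varpi\|_{(q')}\le1}\Big\{\langle\varpi,w\rangle-\frac12\|\varpi\|_{(q')}^2\Big\}.
$$

Half the squared Schatten-$q'$ norm is $(q'-1)$-strongly convex in that norm (Ball et al., 1994). Restricting to matrices whose rows have disjoint supports gives the same for $\|\cdot\|_{(q')}$.

By Nesterov (2005, Theorem 1), $\Phi$ and $\Psi$ are therefore convex and differentiable, and their gradients are the maximizers $\pi$ and $\varpi$. They are $4kq$-smooth and $q$-smooth, respectively, in $\|\cdot\|_{(q)}$. Both are nonnegative. The maximizers have two further properties.

- If $\pi_t>0$, then $v_t\ge\max\{0,\max_jv_j-\mu\}$. If $\max_jv_j>\mu$, then $\|\pi\|_1=1$. Both facts follow from first-order optimality, since the partial derivatives of $\frac12\|\pi\|_{(q')}^2$ lie in $[0,1]$ on the feasible set.
- If $w_t<0$, then $\varpi_t=0$. If $\|w_+\|_{(q)}\ge1$, then $\langle\varpi,w_+\rangle=\|w_+\|_{(q)}$, by duality of the two norms.

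Let $\Gamma(y)=8\int_{-\infty}^y(1-|u-2|)_+\,du$. It equals $0$ for $y\le1$ and $8$ for $y\ge3$. Its derivative lies in $[0,8]$ and is $8$-Lipschitz. Define the *gates*

$$
\Gamma_0=8,\qquad \Gamma_s=\Gamma(z_{sk})\quad(1\le s<P),\qquad \Gamma_P=\Gamma_{P+1}=0 .
$$

For $t=(s-1)k+i$, put

$$
v_t=\Gamma_{s-1}-z_t-\frac ik,\qquad w_t=\frac{\Gamma_{\lfloor t/k\rfloor+1}-z_t-1}{c_t}.
$$

With $\xi\sim\operatorname{Bernoulli}(p)$, define

$$
F(z;\xi)=\frac\xi p\,\Phi(v)+\Psi(w)-6\sum_{s=1}^{P-1}\Gamma_s,\qquad F(z)=\mathbb EF(z;\xi).
$$

The term $\Phi$ reveals coordinates one at a time. The term $\Psi$ keeps the gradient large when $\pi$ spreads over many stages.

The derivative of $\Phi(v)+\Psi(w)$ with respect to a gate lies in $[0,1+e\sqrt2]\subset[0,5]$. Hence there are $\nu_s=\nu_s(z)\in[1,6]$ such that

$$
-\partial_tF=\pi_t+\varpi_t/c_t+\nu_s\Gamma'(z_t)\,\mathbf 1\{t=sk,\ s<P\}. \tag{9}
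$$

All three terms are nonnegative, and $c_t|\partial_tF|\le50\sqrt b$.

**Lemma C.1.**

1. *$F(0)-\inf F\le48P$.*
2. *$-24|z'-z|^2\le D_F(z',z)\le C\kappa|z'-z|^2$. If $P=1$, then $D_F\ge0$.*
3. *$\sum_tc_t|\partial_t\Phi(v(z))|\le9\sqrt b$.*
4. *On the box $U_j=\{z:|z_t|<\mu\text{ for all }t>j\}$, the function $F(\cdot;\xi)$ depends only on the $z_t$ with $t\le j+\xi$.*
5. *If $z_T\le1$, there is $h\ge0$, supported on $\{t:z_t\le7\}$, with $|h|\le1$ and $\langle\nabla F(z),h\rangle\le-1/3$.*

*Proof.* (1) We have $F(0)\le8$ and $F\ge-48(P-1)$.

(2) Expanding each term of $F$,

$$
D_F(z',z)=D_\Phi(v',v)+D_\Psi(w',w)-\sum_{s=1}^{P-1}\nu_sD_\Gamma(z'_{sk},z_{sk}).
$$

The sum is at most $24|z'-z|^2$ in absolute value, and it is empty if $P=1$. The first two terms are nonnegative. Moreover,

$$
\|v'-v\|_{(\infty)}\le9\sqrt b\,|z'-z|,\qquad \|w'-w\|_{(\infty)}\le13|z'-z| .
$$

So those two terms total at most $Cqkb|z'-z|^2$. Now use (8).

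(3) This follows from $\|\pi\|_1\le1$, $\Gamma'\le8$ and $c_{sk}=1$.

(4) Let $z\in U_j$. For $t>j$, we have $\Gamma'(z_t)=0$ and $w_t<0$, so $\partial_tF(z;\xi)=-\xi\pi_t/p$. Now let $t>j+1$. If $t$ has position $i>1$, then $v_t<v_{t-1}-2\mu$. If $i=1$, the preceding gate equals zero and $v_t<0$. In both cases $\pi_t=0$.

(5) We use (9) in three cases.

*Case 1: $z_{sk}\in[5/4,11/4]$ for some $1\le s<P$.* Then $\Gamma'(z_{sk})\ge2$. Take $h$ to be the unit vector at index $sk$.

*Case 2: $\|w_+\|_{(q)}\ge1$.* Take $h_t=c_t(w_t)_+/\|w_+\|_{(q)}$. Then $|h|\le1$ and $\sum_t\varpi_th_t/c_t=1$. Also, $w_t>0$ implies $z_t<7$.

*Case 3: neither holds.* Every gate is then *open* ($\Gamma_s\ge7.75$) or *shut* ($\Gamma_s\le0.25$). If $s\ge1$ and gate $s+1$ is open, then $w_{sk}<1$ forces $z_{sk}>5.75$, so gate $s$ is open. Hence there is $s^*\in[P]$ such that exactly the gates $s<s^*$ are open.

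We have $z_{s^*k}\le5/4$, using the hypothesis on $z_T$ when $s^*=P$. So $v_{s^*k}\ge5.5$. It follows that $\|\pi\|_1=1$, and that every $t$ in the support $I$ of $\pi$ has $v_t\ge5$ and $z_t\le3$.

If $t\in I$ and $t>s^*k$, the preceding gate is shut, so $z_t\le-4.75$. If $t\in I$ and $t<(s^*-1)k$, the gate appearing in $w_t$ is open. In both situations $c_tw_t\ge1$. The remaining indices lie in $[(s^*-1)k,s^*k]$, and the indicator of that interval has norm $|\cdot|$ at most $\sqrt3$. Therefore

$$
|\mathbf 1_I|\le\|w_+\|_{(\infty)}+\sqrt3\le3 .
$$

Take $h=\mathbf 1_I/3$. ∎

### C.2 Embedding into matrices

Let $u_1,\dots,u_T$ be unit vectors in $\mathbb R^{d_0}$. Split the columns of $Y\in\mathbb R^{r'\times Td_0}$ into $T$ groups of size $d_0$. Let $y_t$ be the part of row $a(t)$ in group $t$. For a large number $\Lambda$, define

$$
\phi(y)=\frac y{\sqrt{1+\|y\|_2^2/\Lambda^2}},\qquad z_t(Y)=c_t\langle u_t,\phi(y_t)\rangle,
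$$

$$
\hat F(Y;\xi)=F(z(Y);\xi)+150\sqrt b\sum_t\sqrt{\Lambda^2+\|y_t\|_2^2},\qquad \hat F(Y)=\mathbb E\hat F(Y;\xi).
$$

The Jacobian of $\phi$ is symmetric and $(C/\Lambda)$-Lipschitz, with eigenvalues in $[(1+\|y\|_2^2/\Lambda^2)^{-3/2},1]$. The spectral norm dominates the Euclidean norm of each row. Hence $|z(Y')-z(Y)|\le\|Y'-Y\|$. Since $c_t|\partial_tF|\le50\sqrt b$, we also have

$$
\big|D_{\hat F}(Y',Y)-D_F(z(Y'),z(Y))\big|\le\frac{C\sqrt b\,r'}\Lambda\|Y'-Y\|^2. \tag{10}
$$

The added sum is minimized at $Y=0$, so $\hat F(0)-\inf\hat F\le48P$.

**Lemma C.2.** *If $\Lambda$ is large enough, independently of $d_0$, then $z_T(Y)\le1$ implies $\|\nabla\hat F(Y)\|_*\ge1/5$.*

*Proof.* If some $\|y_t\|_2\ge\Lambda/2$, the gradient in that block has Euclidean norm at least $(150/\sqrt5-50)\sqrt b\ge1$.

Otherwise, all Jacobians have eigenvalues at least $0.7$. Take $h$ from Lemma C.1(5). Let $V$ have blocks $h_tu_t/c_t$ in the positions of the $y_t$, and zeros elsewhere. Its rows are orthogonal, so $\|V\|=|h|\le1$. Since $h_t\partial_tF\le0$ for every $t$,

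$$
\langle\nabla\hat F(Y),V\rangle\le-\frac{0.7}3+\frac{150\sqrt b}\Lambda\sum_t\frac{h_tz_t}{c_t^2}\le-\frac{0.7}3+\frac{1050\sqrt b\,T}\Lambda\le-\frac15 .\qquad∎
$$

Let $\mathcal PX$ be the average of $\lfloor r/r'\rfloor$ diagonal blocks of $X\in\mathbb R^{r\times d'}$, each of size $r'\times Td_0$, with disjoint rows and columns. This map does not increase the spectral norm. Its adjoint preserves the nuclear norm and divides the squared Frobenius norm by $\lfloor r/r'\rfloor\ge r/(2r')$.

With $R=\Delta_0/(P\varepsilon)$ and a small universal constant $\theta>0$, set $x_0=0$ and

$$
f(X;\xi)=\theta\varepsilon R\,\hat F(\mathcal PX/R;\xi).
$$

We check the assumptions, taking $\Lambda$ large enough in (10). Note that $\varepsilon/R\le\lambda$ and $L\le2L_0$.

**Gap.** It is at most $48\theta\Delta_0$.

**Variance.** By Lemma C.1(3) and $b\le2k/r'$, it is at most

$$
\theta^2\varepsilon^2\cdot81b\cdot\frac{2r'}r\Big(\frac1p-1\Big)\le324\,\theta^2\sigma^2 .
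$$

**Smoothness.** Lemma C.1(2) and (10) give $|D_f(X',X)|\le C\theta L_0\|X'-X\|^2$. Apply the identity

$$
\langle\nabla f(X')-\nabla f(X),V\rangle=D_f(X'+V,X)-D_f(X',X)-D_f(X'+V,X')
$$

with $\|V\|=\|X'-X\|$. It shows that $f$ is $6C\theta L_0$-smooth.

**Negative curvature.** We have $\langle\nabla f(X')-\nabla f(X),X'-X\rangle=D_f(X',X)+D_f(X,X')$. If $P\ge2$, then $\lambda=\ell$, and this sum is at least $-50\theta\ell\|X'-X\|^2$. If $P=1$, only the error in (10) can be negative. A large $\Lambda$ then makes the sum at least $-\ell\|X'-X\|^2$.

For small $\theta$, Assumptions 2.1–2.4 therefore hold for every choice of the $u_t$.

### C.3 Time needed to traverse the chain

Let

$$
t_0=\frac18\min_{m\in[n]}H_m\Big(1+\frac1{pm}\Big),\qquad \mathcal T=\frac{Tt_0}2\ge\frac1{16}\min_{m\in[n]}H_m\Big(Pk+\frac{PS}m\Big).
$$

We first show that

$$
p\sum_i\lfloor t_0/\tau_i\rfloor\le1/7. \tag{11}
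$$

Let $m$ be the number of workers with $\tau_i\le t_0$. If $m=0$, the sum vanishes. Otherwise $H_m\le t_0$, so $8t_0\le t_0+H_m/(pm)$. The left side of (11) is then at most $pt_0m/H_m\le1/7$.

Draw the $u_t$ independently and uniformly from the unit sphere. Consider an algorithm that stops by time $\mathcal T$. For a matrix $X$, write $z=z(\mathcal PX/R)$.

**An idealized run.** Keep a counter, initially $0$. Suppose a request starts while the counter equals $j$. When it finishes, draw its coin $\xi$. Answer with the value and gradient of the sample function in which $z_t$ is replaced by $0$ for all $t>j+\xi$. Then raise the counter to $\min\{T,j+\xi\}$ if it is smaller.

After the counter reaches $j$, it can increase only through a request that starts from then on and draws $\xi=1$. By (11), this happens within $t_0$ seconds with probability at most $1/7$. To reach $T$ by time $\mathcal T$, at least $T/2$ increments must be this fast. By Markov's inequality, that has probability at most $2/7$.

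**Comparison with the true run.** Fix $t$. Until the counter reaches $t$, the idealized run is independent of $u_t$. Stop it at that moment, or at termination if that comes first. Consider the completed requests, the requests in progress, and the output if it has been produced. These are at most $Z=n+1+\sum_i\mathcal T/\tau_i$ points, all independent of $u_t$.

At each such point, $\mathbb Ez_t^2\le b\Lambda^2/d_0$. Take $d_0\ge7TZb\Lambda^2/\mu^2$. By Chebyshev's inequality and a union bound, with probability at least $6/7$ we have $|z_t|<\mu$ for every $t$ and every such point.

On this event, each completed request that started at counter value $j$ has $z\in U_j$. By Lemma C.1(4) and induction on the answers, the idealized and true runs coincide.

**Conclusion.** With probability at least $4/7$, the event above holds and the counter stays below $T$. The output then has $|z_T|<\mu$, so Lemma C.2 gives $\|\nabla f(\hat x)\|_*\ge\theta\varepsilon/5$. Hence some fixed choice of the $u_t$ satisfies

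$$
\mathbb E\|\nabla f(\hat x)\|_*>\theta\varepsilon/10 .
$$

Finally, $P\ge M/2$ and

$$
Pk\ge\max\left\{\frac M2,\ \frac{\min\{N,\sqrt{rMN}\}}{4\log(er)}\right\}.
$$

So $\mathcal T$ is at least the time stated in the theorem when $c$ is small enough. ∎
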